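\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}[definition]{Notation}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dd}{\mathrm{d}}

\title{Regenerative Rejection Sampling:\\ A Short Proof of the Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence theorem for Regenerative Rejection Sampling (RRS) in Bozzi's thesis (arXiv:2603.12299). When the importance weight has a spread-out distribution, the total variation error at threshold $t$ is $O(e^{-\varepsilon t})$ under an exponential moment, and $o(t^{-p})$ under a moment of order $p+1$. The proof covers general regenerative processes, with or without delay.

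We subtract a small multiple of the integrated renewal equation, shifted in time, from the $n$-step renewal equation. The resulting kernel has total variation norm less than one, so both rates follow from the same geometric series. The argument uses no coupling, renewal theorem, drift condition or Fourier analysis, and it gives explicit bounds for every $t$.
\end{abstract}

\section{Introduction}

A common task in Monte Carlo simulation is to draw from a density $f$ when only a multiple $f_\propto$ of it can be evaluated, using draws from a proposal density $g$. Rejection Sampling does this exactly if an upper bound for $f_\propto/g$ is available. The Independence Sampler runs without such a bound, but it is geometrically ergodic only if the ratio is essentially bounded \cite{MT}.

\emph{Regenerative Rejection Sampling} draws proposals until their accumulated weights $f_\propto/g$ exceed a threshold $t$, and returns the last proposal. The underlying jump process, in which weights serve as holding times, was considered by Malefaki and Iliopoulos \cite{MI}. The main theorem of Bozzi's thesis \cite[Theorem 5.4]{Bozzi} states that, for spread-out weights, the law of the output converges to $f$ exponentially fast if the weights have an exponential moment, and polynomially fast if they have a moment of order greater than one.

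This is a case of a classical theorem on regenerative processes. Following Asmussen \cite[Chap.~VII]{Asmussen}, the thesis obtains the exponential rate from the renewal theorem, Stone's decomposition and a coupling construction. It quotes the polynomial rate from the literature.

Here we prove both rates from the definitions. Besides Fubini's theorem and dominated convergence, we need only the fact that the convolution of a bounded function with an integrable one is continuous. The idea of subtracting a conservation law from the renewal equation comes from population dynamics \cite{GP,Perthame}, where it gives exponential decay under additional conditions on the kernel. Our contribution is to observe that it works for \emph{every} spread-out distribution with finite mean, once one passes to a convolution power and allows the remainder to change sign.

\subsection{General Outline}
\begin{itemize}
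\item Section \ref{sec:background} fixes the definitions.
\item Section \ref{sec:proof} proves the rates for regenerative processes, then compares the argument with earlier ones and credits its ingredients.
\item Section \ref{sec:rrs} applies the result to RRS.
\item Section \ref{sec:conclusions} concludes.
\end{itemize}

\section{Regenerative Processes: Background}
\label{sec:background}

We use the wide definition of regeneration \cite[Chap.~VI]{Asmussen}, which includes processes with i.i.d.\ cycles.

\begin{definition}[Regenerative Process]
Let $T_0,W_1,W_2,\dots$ be independent random variables in $[0,\infty)$, where the \emph{cycle lengths} $W_i$ have a common distribution $F$, and put $T_n=T_0+W_1+\dots+W_n$. A process $\{Y(t)\}_{t\ge0}$ with values in a measurable space is \emph{regenerative} if, for each $n\geq0$,
\[
\bigl(W_{n+1},W_{n+2},\dots,\{Y(T_n+s)\}_{s\ge0}\bigr)
\]
is independent of $(T_0,\dots,T_n)$ and has a law that does not depend on $n$. We write $\E_0$ for expectation under this common law. It describes the \emph{zero-delayed} version of the process, in which $T_0=0$.
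\end{definition}

As usual, the paths are taken in a space on which $(y,t)\mapsto y(t)$ is jointly measurable. Right-continuous paths in a Euclidean space are an example.

We use regeneration only through the following consequence. Let $h$ be bounded and measurable, and let $u(t)=\E_0[h(Y(t))]$. Conditioning on $T_n$ gives
\begin{equation}
\label{eq:regen}
\E[h(Y(t))]=\E[h(Y(t));\,T_n>t]+\E[u(t-T_n);\,T_n\le t].
\end{equation}

\begin{notation}
For a finite signed measure $M$ on $[0,\infty)$ with variation measure $|M|$, and for $t\geq0$, write
\[
\|M\|=|M|([0,\infty)),\qquad \overline M(t)=M((t,\infty)),\qquad M*u(t)=\int_{[0,t]}u(t-s)\,M(\dd s).
\]
The $n$-th convolution power is $M^{*n}$, with $M^{*0}=\delta_0$. We let $W=W_1$, assume that $0<\mu=\E[W]<\infty$, and define the probability measures
\[
F_0(\dd x)=\frac{\overline F(x)}{\mu}\,\dd x,
\qquad
\pi(A)=\frac1\mu\,\E_0\left[\int_0^{W}\I(Y(s)\in A)\,\dd s\right].
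\]
The quantity to be bounded is the total variation distance
\[
d(t)=\sup_A\,\bigl|\P(Y(t)\in A)-\pi(A)\bigr|.
\]
\end{notation}

\section{Convergence of Regenerative Processes: The Subtraction Proof}
\label{sec:proof}

Up to tail terms, the error $\P(Y(t)\in A)-\pi(A)$ of the zero-delayed process is preserved by convolution with $F^{*n}$ and annihilated by convolution with $F_0$. We may therefore subtract from $F^{*n}$ any multiple of a translate of $F_0$. We first show that this can bring the norm below one.

\subsection{Spread-out Distributions}

\begin{definition}[Spread-out Distribution]
$F$ is \emph{spread-out} if $F^{*m}(\dd x)\ge\psi(x)\,\dd x$ for some $m\ge1$ and some measurable $\psi\ge0$ with $\int\psi>0$.
\end{definition}

\begin{lemma}
\label{lem:kernel}
If $F$ is spread-out with finite mean, there are $n\ge1$, $c>0$ and a translate $G=\delta_a*F_0$, with $a\ge0$, such that $\|F^{*n}-cG\|<1$.
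\end{lemma}

\begin{proof}
Replacing $\psi$ by $\min(\psi,1)$, we may assume that it is bounded. Then $\psi^{*j}$ is continuous for each $j\ge2$, as the convolution of a bounded function with an integrable one. Since $\psi^{*2}$ has positive integral, it is positive on some bounded interval $(\alpha,\beta)\subset(0,\infty)$. By induction, $\psi^{*2k}$ is positive on $(k\alpha,k\beta)$: for $x$ in this interval, the integrand $\psi^{*2(k-1)}(x-y)\,\psi^{*2}(y)$ is positive for $y$ near $x/k$.

Choose $L$ with $\overline{F_0}(L)<1/2$, and then $k$ so large that $(k\alpha,k\beta)$ contains an interval $I=[a,a+L]$. Put $n=2km$ and $c=\mu\min_I\psi^{*2k}>0$. We have $F^{*n}(\dd x)\geq\psi^{*2k}(x)\,\dd x$, and the density of $G$ is at most $1/\mu$, so $F^{*n}\ge cG$ on $I$. Since $G(I^c)=\overline{F_0}(L)$,
\[
\|F^{*n}-cG\|\le F^{*n}(I)-cG(I)+F^{*n}(I^c)+cG(I^c)=1-c\bigl(1-2\overline{F_0}(L)\bigr)<1.\qedhere
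\]
\end{proof}

\subsection{The Renewal Equation and Its Integral}

\begin{lemma}
\label{lem:two}
Fix a measurable set $A$, and let $h=\I_A-\pi(A)$ and $u(t)=\E_0[h(Y(t))]$. For every $n\ge1$ and every $G=\delta_a*F_0$ with $a\geq0$, we have, on $[0,\infty)$,
\[
|u-F^{*n}*u|\le\overline{F^{*n}}
\qquad\text{and}\qquad
|G*u|\le\overline G.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:regen}, $u(t)-F^{*n}*u(t)=\E_0[h(Y(t));\,T_n>t]$. As $|h|\le1$, the first bound follows.

Now take $n=1$ and let $z=u-F*u$. Then $|z|\le\overline F$, and the definition of $\pi$ gives
\[
\int_0^\infty z(s)\,\dd s=\E_0\left[\int_0^W h(Y(s))\,\dd s\right]=0.
\]
By Fubini's theorem, $\int_0^t F*u(s)\,\dd s=\int_0^t u(s)\,F([0,t-s])\,\dd s$. Hence
\[
\mu\,(F_0*u)(t)=\int_0^t u(s)\,\overline F(t-s)\,\dd s=\int_0^t z(s)\,\dd s=-\int_t^\infty z(s)\,\dd s,
\]
and so $|F_0*u|\le\overline{F_0}$. Shifting time by $a$ gives the second bound for $t\ge a$. For $t<a$, we have $G*u(t)=0$.
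\end{proof}

\subsection{Exponential and Polynomial Convergence}

The following statement contains Theorem 4.4 (the case $p=0$), Corollary 4.13 and Theorem 4.14 of \cite{Bozzi}.

\begin{theorem}[Rates for Regenerative Processes]
\label{thm:main}
Let $Y$ be a regenerative process whose cycle length distribution is spread-out with finite mean.
\begin{enumerate}
\item If $\E[e^{\eta W}]$ and $\E[e^{\eta T_0}]$ are finite for some $\eta>0$, then $d(t)=O(e^{-\varepsilon t})$ for some $\varepsilon>0$.
\item If $\E[W^{p+1}]$ and $\E[T_0^p]$ are finite for some real $p\ge0$, then $d(t)=o(t^{-p})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a geometric series.} With $n,c,G$ from Lemma \ref{lem:kernel}, put
\[
K=F^{*n}-cG,\qquad \nu=F^{*n}+cG,\qquad V=\sum_{k\ge0}|K|^{*k}.
\]
Lemma \ref{lem:two} gives $|u-K*u|\le\overline\nu$, and therefore
\[
|u|\le\overline\nu+|K|*|u|.
\]
Iterate this inequality. After $k$ steps the remainder is $|K|^{*k}*|u|\le\|K\|^k\to0$, so $|u|\le V*\overline\nu$. This bound does not depend on $A$. If $H$ is the law of $T_0$, then \eqref{eq:regen}, applied at the epoch $T_0$, yields
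\begin{equation}
\label{eq:master}
d(t)\le\overline H(t)+H*V*\overline\nu\,(t),\qquad t\ge0.
\end{equation}

\emph{Step 2: the rate.} Let $\varphi(t)=e^{\varepsilon t}$ in case 1 and $\varphi(t)=(1+\varepsilon t)^p$ in case 2, and write $\|M\|_\varphi=\int\varphi\,\dd|M|$. The function $\varphi$ is nondecreasing and satisfies $\varphi(s+t)\le\varphi(s)\varphi(t)$, so $\|M*M'\|_\varphi\le\|M\|_\varphi\|M'\|_\varphi$.

For small $\varepsilon>0$, the hypotheses make $\|H\|_\varphi$, $\|F\|_\varphi$ and $\|F_0\|_\varphi\le\E[W\varphi(W)]/\mu$ finite, and hence $\|\nu\|_\varphi<\infty$. Since $|K|\le\nu$, dominated convergence gives $\|K\|_\varphi\to\|K\|<1$ as $\varepsilon\downarrow0$. Fix a small $\varepsilon>0$ with $\|K\|_\varphi<1$. Then
\[
\|H*V\|_\varphi\le\frac{\|H\|_\varphi}{1-\|K\|_\varphi}<\infty.
\]
The function $\rho(t)=\varphi(t)\overline\nu(t)\le\int_{(t,\infty)}\varphi\,\dd\nu$ is bounded and tends to $0$. For the same reason, $\varphi(t)\overline H(t)\to0$. Multiplying \eqref{eq:master} by $\varphi(t)$ and using $\varphi(t)\le\varphi(t-s)\varphi(s)$, we get
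\[
\varphi(t)\,d(t)\le\varphi(t)\overline H(t)+\int_{[0,t]}\rho(t-s)\,\varphi(s)\,(H*V)(\dd s).
\]
By dominated convergence, the right-hand side tends to $0$ as $t\to\infty$. This proves both claims.
\end{proof}

\begin{remark}[A Non-Asymptotic Bound]
For a zero-delayed process, the last two displays give
\begin{equation}
\label{eq:explicit}
d(t)\le\frac{\|\nu\|_\varphi}{1-\|K\|_\varphi}\cdot\frac1{\varphi(t)},\qquad t\ge0,
\end{equation}
for any choice of $n,a,c,\varepsilon$ such that $\|K\|_\varphi<1$. The constant involves only $F$ and these parameters.
\end{remark}

\begin{example}
Take a zero-delayed process with $Gamma(2,1)$ cycle lengths, a distribution also used to illustrate the coupling in \cite[Section 4.3]{Bozzi}. The densities of $F$ and $F_0$ are $xe^{-x}$ and $(1+x)e^{-x}/2$. With $n=1$, $a=1$ and $c=2/e$, the measure $cG$ is the restriction of $F$ to $[1,\infty)$. Thus $\nu\le2F$ and $K(\dd x)=xe^{-x}\,\I(x<1)\,\dd x$. It follows that $\int e^x K(\dd x)=1/2$ and $\int e^xV(\dd x)=2$, and \eqref{eq:master} gives
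\[
d(t)\le\int_{[0,t]}2(1+t-s)\,e^{-(t-s)}\,V(\dd s)\le4(1+t)e^{-t}.
\]
As a bound for all such processes, this is optimal up to the factor $4$. Indeed, the age of the current cycle equals $t$ with probability $(1+t)e^{-t}$, while its limiting law $F_0$ has no atoms.
\end{example}

\subsection{Comparison with Earlier Proofs}

Theorem \ref{thm:main} is classical, and only its proof is offered as new.

\paragraph{Coupling.} The proof in \cite{Asmussen,Bozzi} starts from the renewal theorem, which provides a common uniform component and a moment bound for the forward recurrence times. It then constructs a coupling, bounds an exponential moment of the coupling time, and passes to regenerative processes through a quantitative form of Stone's decomposition. Polynomial rates require a separate moment estimate \cite{Lindvall,HR}. Bardet, Christen and Fontbona \cite{BCF} avoid the renewal theorem and obtain explicit exponential bounds. They use a two-stage coupling, a Lyapunov function and an estimate for random sums of dependent variables. Their coupling also spends several steps of a uniform component to cover a long distance, as Lemma \ref{lem:kernel} does.

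\paragraph{Analytic and Markov chain methods.} Rates can also be derived by Fourier analysis \cite{Stone} or by inversion in Banach algebras of measures \cite{Sgibnev}. In our proof, the inequality $\|K\|<1$ takes the place of the inversion theorem. Harris' theorem has a short proof \cite{HM}, but applying it means checking drift and minorization conditions for an auxiliary Markov process, and polynomial rates need its subgeometric version \cite{CM}. Doeblin's argument applies directly under bounds on the hazard rate \cite{Gabriel}.

\paragraph{Origin of the ingredients.} Using the renewal equation together with its summed form goes back to Erd\H{o}s, Feller and Pollard \cite{EFP}. The smoothing argument in Lemma \ref{lem:kernel} is the standard one \cite[Section VII.1]{Asmussen}, and submultiplicative weights are standard in the Banach algebra approach. Stone's decomposition \cite{Stone} also sums the powers of a remainder of $F^{*n}$. There one removes a uniform component, whose contribution is then evaluated by Blackwell's theorem. We remove a translate of $F_0$, whose contribution is a tail term by Lemma \ref{lem:two}.

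The closest precedent we know is the treatment of the age-structured renewal equation by Perthame \cite[Chap.~3]{Perthame}, who subtracts a multiple of a conserved quantity from the birth term. In our notation this is the case $n=1$, $a=0$, $K\ge0$, which requires a hazard rate bounded away from zero. Gwiazda and Perthame \cite{GP} obtain further sufficient conditions from further invariants. We are not aware of an earlier use of Lemma \ref{lem:kernel} to remove such conditions.

\section{Regenerative Rejection Sampling}
\label{sec:rrs}

Let $f$ and $g$ be probability densities on a Euclidean space, with $g>0$ wherever $f>0$, and let $f_\propto$ be a positive multiple of $f$.

\begin{definition}[RRS]
Draw $X_1,X_2,\dots$ independently from $g$, and set $W_i=f_\propto(X_i)/g(X_i)$, $T_0=0$ and $T_n=W_1+\dots+W_n$. The output of RRS at threshold $t\geq0$ is
\[
Y(t)=X_{N(t)},\qquad N(t)=\inf\{n:T_n>t\}.
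\]
\end{definition}

Since $\mu=\E[W]=\int f_\propto\in(0,\infty)$, we have $T_n\to\infty$ almost surely, so the algorithm stops. Weights equal to zero are allowed, because we never assumed that $F(\{0\})=0$.

\subsection{Rate of Convergence}

We can now deduce \cite[Theorems 5.3 and 5.4]{Bozzi}.

\begin{theorem}[Rates for RRS]
Suppose that the distribution of $W$ is spread-out. Then
\[
d(t)=\sup_A\left|\P(Y(t)\in A)-\int_A f(x)\,\dd x\right|\longrightarrow0,\qquad t\to\infty.
\]
If $\E[e^{\eta W}]<\infty$ for some $\eta>0$, then $d(t)=O(e^{-\varepsilon t})$ for some $\varepsilon>0$. If $\E[W^{p+1}]<\infty$ for some $p>0$, then $d(t)=o(t^{-p})$.
\end{theorem}

\begin{proof}
The variable $Y(T_n+s)$ is the output of RRS at threshold $s$ for the proposals $X_{n+1},X_{n+2},\dots$. These are i.i.d.\ with density $g$ and independent of $T_0,\dots,T_n$. Hence $Y$ is a zero-delayed regenerative process, with right-continuous paths. It equals $X_1$ on $[0,W_1)$, so
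\[
\pi(A)=\frac{\E[W_1\,\I(X_1\in A)]}{\E[W_1]}=\frac{\int_A f_\propto}{\int f_\propto}=\int_A f.
\]
Apply Theorem \ref{thm:main}, taking $p=0$ for the first assertion.
\end{proof}

\begin{example}
Let $f_\propto(x)=xe^{-x}$ and $g(x)=e^{-x}$ on $[0,\infty)$, as in \cite[Example 5.3]{Bozzi}. The weight $W=X_1$ is unbounded, and $F=F_0=Exp(1)$. The choice $n=1$, $a=0$, $c=1$ gives $K=0$ and $\nu=2F$, so \eqref{eq:master} reads $d(t)\le2e^{-t}$.

This is the correct order. The density of $Y(t)$ computed in that example is $xe^{-x}$ for $x\le t$ and $(1+t)e^{-x}$ for $x>t$. Hence
\[
d(t)=\int_{t+1}^\infty(x-1-t)\,e^{-x}\,\dd x=e^{-t-1},
\]
which should replace the value $(1+t)e^{-t}$ printed there.
\end{example}

\section{Conclusions}
\label{sec:conclusions}

The convergence of RRS and both of its rates follow from the inequality $|u|\le\overline\nu+|K|*|u|$ with $\|K\|<1$. The spread-out condition is used only to make $\|K\|<1$, and the higher moments are used only to choose the weight $\varphi$. The bound \eqref{eq:explicit} gives a threshold sufficient for a prescribed accuracy whenever the law of the weights is known well enough to bound the two norms in it. The exponent obtained in this way need not be the best one for a given process.

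\end{document}
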